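\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Index fluctuations in the $1d$ Riesz gas with a Gaussian random potential: a roughening transition at $k=-1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ particles on a ring of length $N$, at a fixed positive temperature, which repel each other through the Riesz potential $-|x|^{-k}$ with $-1<k<0$. This family joins the one-dimensional jellium to the log-gas. We add a quenched Gaussian potential, obtained by smoothing white noise with a non-negative, compactly supported kernel whose Fourier transform has no zeros, and study the index $N_+$, the number of particles on one half of the ring. For every temperature and every non-zero disorder strength, we prove that the variance of $N_+$ stays bounded if $k<-1/2$, and lies between $c\ln N/\ln\ln N$ and $C\ln N$ if $k>-1/2$. Up to the factor $\ln\ln N$, the second behaviour is the logarithmic roughness predicted for a Bragg glass. The upper bound holds in every stationary potential with exponential tails. We also show that the thermal fluctuations of $N_+$ are of order one in mean absolute value throughout $-1<k<0$.
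\end{abstract}

\section{Introduction}

The index $N_+$ of a one-dimensional gas counts the particles on one side of the system, and its fluctuations measure how rigid the gas is. In the log-gas of random matrix theory they are Gaussian, with a variance of order $\ln N$ \cite{CGG,MNSV}. Dhar, Kundu, Majumdar, Sabhapandit and Schehr \cite{DKMSS} found a very different answer for the jellium, where the repulsion is linear: there the fluctuations are of order one. Bounded charge fluctuations are the mark of a one-dimensional crystal \cite{Kunz,AGL}. The question running through \cite{DKMSS} is how far such classes of behaviour extend when the external potential is changed, or when the interaction is replaced by a Riesz potential with exponent $k$. The jellium is $k=-1$ and the log-gas is $k\to0$.

For the gas on a ring without external potential much is now known; see \cite{Lewin} for a review, \cite{Boursier} for $0<k<1$ and \cite{Lelotte} for simulations. For $-1<k<0$, Pei \cite{Pei} proved that the particle displacements have bounded variance at every temperature. In this sense the whole interval belongs to the class of the jellium.

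Does this survive a rough potential, such as the one created by impurities? Displacing a stretch of length $L$ by one spacing costs an energy of order $L^{|k|}$, while it can gain $L^{1/2}$ from a random potential. The argument of Larkin \cite{Larkin} and of Imry and Ma \cite{IM} therefore suggests that the crystal is destroyed for $k>-1/2$. It does not say what replaces it. Treating the disorder as a random force gives displacements that grow as a power of $L$. Nattermann \cite{Natt}, Korshunov \cite{Kor}, and Giamarchi and Le Doussal \cite{GLD} predicted instead that in a periodic medium the mean square displacement grows only as $\ln L$. This state is called the Bragg glass.

The rigorous results closest to ours concern height functions on a lattice. Aizenman and Wehr \cite{AW} made the Imry--Ma argument rigorous. Surfaces coupled linearly to a random field are treated in \cite{DHP}. For the long-range discrete Gaussian chain with such disorder, a threshold corresponding to $k=-1/2$ appears in \cite{CDFL}. For periodic disorder, Dembin, Elboim, Hadas and Peled \cite{DEHP} proved that harmonic ground states have bounded heights above four dimensions, and gave power-law upper bounds below four. We know of no published proof of nearly matching logarithmic bounds for a system of particles, or at positive temperature.

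This paper has two aims:
\begin{itemize}
\item to prove that, for $-1<k<-1/2$, the index remains bounded in a short-range Gaussian potential, however strong;
\item to prove that, for $-1/2<k<0$, a non-degenerate potential of this kind, however weak, gives the index a variance $(\ln N)^{1+o(1)}$.
\end{itemize}
Thus disorder splits the interval between the two solvable gases in the middle.

No exact solution is used. As in \cite{DKMSS}, the starting point is to order the particles. The other ingredients adapt older ideas: single-particle moves \cite{ES,Thoma}, the uncrossing of two configurations \cite{Aubry} in the entropic form of \cite{GRST}, the statistical tilt symmetry \cite{SVBO,DEHP}, counting of coarse-grained profiles \cite{FFS}, the Maurey--Pisier interpolation \cite{Pisier}, and averaging over one disorder variable \cite{Wegner}. The main new step is a perturbation of the disorder that acts on all length scales at once and preserves its law.

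\section{Model definition and summary of the results}

Put $a=-k\in(0,1)$ and $\T=\R/N\Z$. The periodic Riesz potential and the energy are
\begin{equation}
g(x)=\lim_{M\to\infty}\sum_{|m|\le M}\big(|mN|^a-|x+mN|^a\big),\qquad
H=\sum_{i<j}g(x_i-x_j)+\sum_{i=1}^NV(x_i).
\end{equation}
For fixed $\beta\in(0,\infty)$, let $\mu\propto\ee^{-\beta H}$ be the Gibbs measure and $\langle\cdot\rangle$ its average. The symbols $\E$ and $\Var$ include the average over $V$. Let $\rho=\sum_i\delta_{x_i}$ and
\[
N_+=\rho((0,N/2]),\qquad D(r)=\E\big(\rho((0,r])-r\big)^2 .
\]
We consider two classes of potentials, the second contained in the first.
\begin{itemize}
\item[(S)] The law of $V$ is invariant under rotations of $\T$, and $\E\exp(c_0\sup_{[0,1]}|V|)\le2$ for some $c_0>0$ independent of $N$. This includes any uniformly bounded potential, rotated at random.
\item[(G)] $V=v*W$, where $W$ is white noise on $\T$ and $v$ is a fixed even, smooth, compactly supported function.
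\end{itemize}
In both cases $\Var N_+=D(N/2)$.

\begin{theorem}
Let $-1<k<0$ and $0<\beta<\infty$. There are $c,C>0$, depending only on $k$, $\beta$ and $c_0$ or $v$, such that the following holds for all large $N$.
\begin{itemize}
\item[a)] \emph{Logarithmic bound.} Under \textup{(S)}, $D(r)\le C\ln(2+r)$ for $0\le r\le N$. With probability at least $1-1/N$, every arc $A$ satisfies $|\rho(A)-|A||\le C\ln N$.
\item[b)] \emph{Thermal fluctuations.} Under \textup{(S)}, $\E|N_+-\langle N_+\rangle|\le C$.
\item[c)] \emph{Rigid phase.} Under \textup{(G)}, if $k<-1/2$, then $D(r)\le C$ for all $r$.
\item[d)] \emph{Rough phase.} Under \textup{(G)}, if $k>-1/2$, $v\ge0$ and $\hat v$ has no real zero, then
\begin{equation}\label{main}
c\,\frac{\ln N}{\ln\ln N}\le\Var N_+\le C\ln N .
\end{equation}
\end{itemize}
\end{theorem}

An admissible kernel in d) is $\lambda\,\ee^{-x^2}(\chi*\chi)(x)$, with $\chi\ge0$ an even bump function and any $\lambda>0$. Parts a) and b) are proved in Section~\ref{basics}, part c) in Section~\ref{rigid} and part d) in Section~\ref{rough}.

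\section{Some basics on the Riesz gas in a potential}\label{basics}

Let $h$ be the primitive of $\rho-1$ with zero mean on $\T$, so that $N_+-N/2=h(N/2)-h(0)$. We write $(f_1,f_2)=\int f_1f_2$ and $\rho(f)=\sum_if(x_i)$. Functions on $\R$ act on $\T$ by periodisation.

We have $|g(x)|\le C|x|^a$ and $\hat g(q)=c_a|q|^{-1-a}$ for $q\neq0$, where $c_a=2\Gamma(1+a)\sin(\pi a/2)$. Away from the origin,
\[
J(x):=g''(x)=a(1-a)\sum_m|x+mN|^{a-2}>0 .
\]
The operator $\LL f(x)=\int J(x-y)(f(x)-f(y))\,dy$ has symbol $c_a|q|^{1-a}$. Up to a constant, therefore,
\begin{equation}\label{energy}
H=\tfrac12(h,\LL h)+\rho(V)=\tfrac14\iint J(x-y)\,(h(x)-h(y))^2\,dx\,dy+\rho(V).
\end{equation}
Under $\E$ the function $h$ is stationary and centred. Its spectral measure $\Sigma$ is defined by $\E|(h,f)|^2=\int|\hat f|^2d\Sigma$. We write $\Sigma[q_1,q_2]$ for the mass of $\{q_1\le|q|\le q_2\}$.

\subsection{Moving one particle}

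Let $U=g*\rho$, so that $U'=-\LL h$. Here $\|\cdot\|_p$ is the $L^p$ norm under $\E$.

\begin{lemma}\label{hop}
Under \textup{(S)}, for all $p\ge2$ and $t\in\R$,
\begin{equation}\label{holder}
\Big(\int_t^{t+1}\E|U(y)-U(0)|^p\,dy\Big)^{1/p}\le C(|t|^a+p),\qquad \|\rho([0,1])\|_p\le Cp .
\end{equation}
\end{lemma}

\begin{proof}
The function $U$ is convex between particles. Hence $U(0)\le U(z)$ for one of the two particles $z$ adjacent to the origin. We represent positions in $[-N/2,N/2]$ and set $A_p=p+\||z|^a\|_p$.

The energy released by moving $x_i$ to $y$ is
\[
E_i(y)=U(x_i)-U(y)+g(y-x_i)+V(x_i)-V(y).
\]
Exchanging the roles of $x_i$ and $y$ in the Gibbs integral gives
\[
\E\sum_i(1+|x_i|)^{-2}\int_t^{t+1}\ee^{\beta E_i(y)}dy\le2\,\E\rho([t,t+1])=2 .
\]
So, for $y$ uniform in $[t,t+1]$, the energy released by moving $z$ is at most $2\beta^{-1}\ln(1+|z|)$ plus a variable with an exponential tail. By (S), $\sup_x(|V(x)|-|x|^a)$ has an exponential tail too. It follows that $(U(0)-U(y))_+$ has $L^p$ norm at most $C(|t|^a+A_p)$. The same holds for the negative part, because $U(y)-U(0)$ has the law of $U(0)-U(-y)$.

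It remains to bound $A_p$. Fix a smooth $\chi\ge0$ supported in $[0,1]$ with $\int\chi=1$, and define $\phi$ by $\hat\phi=|q|^{1+a}\hat\chi/c_a$. Then $\int\phi=0$ and $|\phi(y)|\le C(1+|y|)^{-2-a}$. For $r\ge1$,
\[
\rho(\chi(\cdot/r))-r=r^{-1-a}\int_\R\phi(y/r)\,(U(y)-U(0))\,dy ,
\]
and the right side has $L^p$ norm at most $C(1+A_pr^{-a})$. If $|z|>r$, then $[0,r]$ or $[-r,0]$ is empty. By Markov's inequality this has probability at most $2(r_0/r)^p$ for $r\ge r_0=CA_p^{1/(1+a)}$. Hence $A_p\le p+CA_p^{a/(1+a)}$, so $A_p\le Cp$. The last display, with $r$ a fixed constant, also bounds $\rho([0,1])$.
\end{proof}

\begin{proof}[Proof of part a)]
We have $\E(U(y)-U(0))^2=2c_a^2\int(1-\cos qy)|q|^{-2a}d\Sigma$. Averaging over $y\in[0,r]$ gives the first bound below. Averaging $D(y)=2\int(1-\cos qy)\,d\Sigma$ over $y\in[0,1]$ gives the second:
\begin{equation}\label{shell}
\Sigma[1/r,2/r]\le C\quad(r\ge1),\qquad\Sigma[1,\infty]\le C .
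\end{equation}
Summing over dyadic shells, we get $D(r)\le C\ln(2+r)$.

Next, $\chi*h=\tilde\phi*U$, where $\tilde\phi$ is the decaying primitive of $\phi$. It has zero integral and is $O((1+|y|)^{-1-a})$. Since $U$ is periodic, (\ref{holder}) gives $\|\chi*h(0)\|_p\le C(\ln N+p)$. By the bound on $\rho([0,1])$, the same holds for $\sup_{[0,1]}|h|$. Taking $p=3\ln N$ and a union bound, we obtain
\begin{equation}\label{sup}
\sup|h|\le C\ln N\quad\text{with probability at least }1-N^{-2}.\qedhere
\end{equation}
\end{proof}

\subsection{Ordering two copies of the gas}

In this subsection $V$ is any fixed bounded potential, and the constants do not depend on it.

A \emph{lift} of a configuration is an increasing labelling $(x_i)_{i\in\Z}$ of its periodic extension, with $x_{i+N}=x_i+N$. Its height is
\[
\hh(x)=\max\{i:x_i\le x\}-x .
\]
This differs from $h$ by a constant, and relabelling changes it by an integer. We extend $\mu$ to lifts, giving mass one to each set $\{\hh(0)=j\}$. For a probability law $\nu$ on lifts, put $\Ent(\nu)=\int\ln(d\nu/d\mu)\,d\nu$. All such laws below have bounded densities and satisfy $|\hh|\le2N$, so $\Ent(\nu)\ge-\ln(4N+1)$.

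Fix an arc $B$ of length $L$. We write $\|f\|=L^{-1}\int_B|f|$. For $r=2^{-j}L$, we let $P_r$ denote averaging over the $2^j$ consecutive blocks of length $r$ in $B$.

\begin{lemma}\label{order}
If $\Ent(\nu),\Ent(\nu')\le e$ and $e\ge\ln N$, there is a coupling of $\nu$ and $\nu'$ under which $m=\hh-\hh'$ satisfies
\begin{equation}\label{cross}
E\iint J(x-y)\,m_+(x)\,m_-(y)\,dx\,dy\le Ce,\qquad
E\|m\|\le E\|P_rm\|+C\sqrt{r^{1-a}e/L}.
\end{equation}
\end{lemma}

\begin{proof}
Generate $x_1,\dots,x_N$ under $\nu$, and $x'_1,\dots,x_N'$ under $\nu'$, by successive conditional quantiles from the same independent uniform variables $u_1,\dots,u_N$. The differential entropy of $x$ is then $E\sum_i\ln(\partial x_i/\partial u_i)$.

The coordinatewise maximum $x\vee x'$ and minimum $x\wedge x'$ are again lifts. Their $i$th coordinates depend only on $u_1,\dots,u_i$ and are strictly increasing in $u_i$. Almost everywhere, their two derivatives in $u_i$ are the positive numbers $\partial x_i/\partial u_i$ and $\partial x'_i/\partial u_i$, in some order. So the two new lifts have densities, and the sum of the differential entropies is unchanged.

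The sum of the terms $\rho(V)$ is also unchanged. The new heights are $\hh\wedge\hh'$ and $\hh\vee\hh'$. By (\ref{energy}), the sum of the interaction energies decreases by exactly $\iint Jm_+m_-$. The lower bound on $\Ent$, applied to the two new laws, gives the first inequality.

On a block $I$ of length $r$, let $m_I^\pm$ be the averages of $m_\pm$. The average of $|m|$ equals $|m_I^+-m_I^-|+2\min(m_I^+,m_I^-)$. Also $\iint_{I\times I}Jm_+m_-\ge cr^am_I^+m_I^-$. The Cauchy--Schwarz inequality now gives the second inequality.
\end{proof}

\begin{lemma}\label{thermal}
Let $\Ent(\nu)\le e$ with $e\ge\ln N$, and suppose $\rho(B)\le2L$ under $\nu$. For independent samples $\hh,\hh'$ of $\nu$ put $\omega_r=E\|P_r(\hh-\hh')\|$. Suppose that $\omega_\ell\le1$ and $\ell^{1-a}e\le L$ at some block length $\ell\ge1$. Then $E\|\hh-\hh'\|\le C$, and
\[
\omega_r\le\omega_\ell+Cr^{-a/3}+C\sqrt{\ell^{1-a}e/L}\qquad(1\le r\le\ell).
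\]
\end{lemma}

\begin{proof}
Let $Q$ be $P_r\hh$ rounded to multiples of $1/r$. An integer variable whose mean distance to an independent copy is $t$ has Shannon entropy at most $C\ln(2+t)$. By subadditivity and concavity, $Q$ has entropy at most $C(L/r)\ln(2+r\omega_r)$. Conditioning on $Q$ raises $\Ent$, on average, by this entropy.

Draw $Q$ and $Q'$ independently, and couple the two conditional laws by Lemma~\ref{order}, with blocks of length $2r$. Both $P_r\hh$ and $P_{2r}\hh$ are determined by $Q$ up to $1/r$. Hence
\[
\omega_r\le\omega_{2r}+\frac4r+C\sqrt{r^{1-a}e/L+r^{-a}\ln(2+r\omega_r)}\le\omega_{2r}+\delta_r\sqrt{1+\omega_r},
\]
where $\delta_r=C(r^{-a/3}+\sqrt{r^{1-a}e/L})$. This gives $\sqrt{1+\omega_r}\le\sqrt{1+\omega_{2r}}+\delta_r$, so the $\omega_r$ are bounded. Summing the recursion gives the stated estimate. Finally, for $1\le r<2$ we have $\|\hh-P_r\hh\|\le C$, because $\rho(B)\le2L$.
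\end{proof}

\begin{proof}[Proof of part b)]
Apply Lemma~\ref{thermal} with $B=\T$, $\ell=N$ and $e=\ln N$. For $\nu$ take the Gibbs measure, lifted so that the mean of $\hh$ lies in $[0,1)$. For two independent samples this gives $N^{-1}\int\langle|h-h'|\rangle\le C$, whatever $V$ is. Now average over $V$ and use stationarity.
\end{proof}

\subsection{Moving the particles together with the potential}

From now on we assume (G). We write $H_W$ and $\mu_W$ for the energy and the Gibbs measure, and $G(W)$ for the logarithm of the partition function.

A diffeomorphism $\Phi=\mathrm{id}+\psi$ of $\T$ acts on a configuration $X$ by moving each particle. It acts on the noise by $(\Phi W)(f)=W(\sqrt{\Phi'}\,f\circ\Phi)$, and $\Phi W$ is again a white noise. Define
\[
S_\Phi=\beta H_W(X)-\beta H_{\Phi W}(\Phi X)+\sum_i\ln\Phi'(x_i).
\]
For every event $\mathcal A$, a change of variables gives
\begin{equation}\label{change}
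\int_{\Phi\mathcal A}\ee^{-\beta H_{\Phi W}}=\int_{\mathcal A}\ee^{-\beta H_W+S_\Phi}.
\end{equation}

Put $|\psi|_r=\sum_{j\le2}r^j\sup|\psi^{(j)}|$. Fix a distance exceeding $4$ plus four times the radius of the support of $v$, and let ``near'' mean within that distance. Let $[W]_x$ be the supremum of $|W(1_I)|$ over intervals $I$ near $x$. This variable has Gaussian tails.

\begin{lemma}\label{tilt}
Let $\psi$ be supported in an arc $A$, with $1\le r\le|A|$ and $|\psi|_r\le r/2$. Then $\int|\LL\psi|\le C|A|r^{a-1}|\psi|_r$, and
\begin{equation}\label{S}
|S_\Phi-\beta(h,\LL\psi)|\le C|A|r^{a-1}|\psi|_r^2+C\,\mathcal D\,|\psi|_r/r .
\end{equation}
Here $\mathcal D=\mathcal D(X,W,A)$ satisfies $\E\mathcal D\le C|A|$. Moreover, $\mathcal D\le CM^2|A|$ whenever $|h|$ and $[W]_x$ are bounded by $M\ge1$.
\end{lemma}

\begin{proof}
The first bound, and the bound $(\psi,\LL\psi)\le C|A|r^{a-1}|\psi|_r^2$, follow from $\int J(x)\min(1,|x|/r)\,dx\le Cr^{a-1}$.

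The height of $\Phi X$ at $\Phi(x)$ is $\hh(x)-\psi(x)$. Its interaction energy is therefore (\ref{energy}) evaluated on $h-\psi$, with the kernel $J(\Phi x-\Phi y)\Phi'(x)\Phi'(y)$. This kernel equals $J(x-y)(1+O(|\psi|_r/r))$, and equals $J(x-y)$ if $x,y\notin A$.

The potential felt by a particle initially at $x$ changes by $W(f)$, where $f=\sqrt{\Phi'}\,v(\Phi x-\Phi\,\cdot)-v(x-\cdot)$. This function has $C^1$ norm $O(|\psi|_r/r)$, and it vanishes unless $x$ is near $A$. Thus (\ref{S}) holds with
\[
\mathcal D=\iint_{A\times\T}J(x-y)(h(x)-h(y))^2\,dx\,dy+\sum_{x_i\text{ near }A}(1+[W]_{x_i}).
\]
For $0<s\le1$ we have $\int_0^1(h(x+s)-h(x))^2dx\le Cs(1+\rho([0,2]))^2$. This, Lemma~\ref{hop} and $D(s)\le C\ln(2+s)$ give both bounds on $\mathcal D$.
\end{proof}

The relative entropy of the image $\Phi\mu_W$ with respect to $\mu_{\Phi W}$ equals $G(\Phi W)-G(W)-\langle S_\Phi\rangle$. Since $\E G(\Phi W)=\E G(W)$ and $\E h=0$,
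\begin{equation}\label{KL}
\E\Ent(\Phi\mu_W\,|\,\mu_{\Phi W})\le C|A|\big(r^{a-1}|\psi|_r^2+|\psi|_r/r\big).
\end{equation}
We shall combine this with the entropy inequality
\begin{equation}\label{entineq}
\nu(\mathcal A)\le\frac{1+\Ent(\nu\,|\,\mu)}{\ln(1/\mu(\mathcal A))}.
\end{equation}

\section{Fluctuations of the index for $k<-1/2$}\label{rigid}

We prove part c), following the localisation argument of \cite{DEHP}. Fix a smooth, non-zero $\chi\ge0$ supported in $[-1/2,1/2]$. For $C\le r\le N/2$ put $\psi=\chi(\cdot/r)$ and
\[
Y=r^{-a}(h,\LL\psi)=r^{-a}(U-U(0),\psi').
\]
By Lemma~\ref{hop}, $\E|Y|^3\le C$. Since $\hat\chi$ has no zero in $[1,2]$, we have $\Sigma[1/r,2/r]\le C\,\E Y^2$.

Take $\Phi=\mathrm{id}\pm t\psi$ with $0<t\le1$, and let $\Delta=G(\Phi W)-G(W)$. Condition on the noise outside $A=[-r/2,r/2]$. The two terms of $\Delta$ then have the same law, so the Gaussian Poincar\'e inequality gives
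\[
\E\Delta^2\le4\beta^2\,\E\int_A\langle v*\rho\rangle^2\le Cr .
\]
By (\ref{change}), $\langle\ee^{S_\Phi-\Delta}\rangle=1$, and hence $\E(S_\Phi)_+\le1+C\sqrt r$. Using (\ref{S}) with both signs, we get
\[
t\,r^a\,\E|Y|\le C(\sqrt r+t^2r^a).
\]
For $a>1/2$ we may choose $t=r^{1/4-a/2}$, which gives $\E|Y|\le Cr^{1/4-a/2}$. Therefore
\[
\Sigma[1/r,2/r]\le C\big(\E|Y|\;\E|Y|^3\big)^{1/2}\le Cr^{1/8-a/4}.
\]
This is summable over dyadic $r$. The remaining frequencies are covered by a bounded number of applications of (\ref{shell}). So $\Sigma$ has bounded total mass, and c) follows. \qed

\section{Fluctuations of the index for $k>-1/2$}\label{rough}

Throughout this section $a<1/2$ and $v$ is as in part d). Let $\Lambda$ be the least power of two above $\ln^2N$. Fix integers
\[
p_0\ge4/a,\qquad p_1=p_0+10,\qquad p_2\ge3p_1/(1/2-a).
\]

\begin{proposition}
There is $c>0$ with the following property. If $N$ is large, $\ell\ge\Lambda^{p_2}$ is a power of two, and $L:=\Lambda^{p_2}\ell\le N/\Lambda$, then
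$\Sigma[1/(\Lambda L),\Lambda/\ell]\ge c$.
\end{proposition}

So every run of $C\ln\ln N$ dyadic scales in this range carries a fixed amount of variance. We deduce (\ref{main}) from this in Section~\ref{toindex}.

To prove the Proposition, suppose that along a sequence $N\to\infty$
\begin{equation}\label{flat}
\Sigma[1/(\Lambda L),\Lambda/\ell]\to0 .
\end{equation}
All limits are taken along this sequence. The notation $\|\cdot\|$ and $P_r$ refers to $B=[0,L]$. We shall construct two flat states whose heights differ by $1/2$, show that the disorder cannot tell them apart, and then show that this is impossible.

We need a mollifier adapted to $\LL$. On $\R$, the fundamental solution of $\LL$ is a multiple of $|x|^{-a}$. Let $\gamma$ agree with it in a neighbourhood of $0$, and be even, smooth away from $0$, compactly supported, and of zero integral. Put
\[
\gamma_r=r^{-a}\gamma(\cdot/r),\qquad\kappa_r=\delta-\LL\gamma_r,\qquad\psi_r=\gamma_{2r}-\gamma_r .
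\]
Then $\kappa_r=r^{-1}\kappa(\cdot/r)$, where $\kappa$ is smooth and even, $\int\kappa=1$, and $|\kappa|+|\kappa'|\le C(1+|x|)^{-3}$. The function $\psi_r=r^{-a}\psi_1(\cdot/r)$ is smooth and compactly supported, and $\LL\psi_r=\kappa_r-\kappa_{2r}$.

\subsection{Two flat states}

For $w\in\{0,\frac12\}$ and $\epsilon<\frac12$, let $\mathcal A_w$ be the set of lifts with
\[
\sup|\hh|\le\Lambda,\qquad\|P_\ell\hh-w\|\le\epsilon,\qquad\|\kappa_\ell*\hh-w\|\le\epsilon .
\]
A configuration has at most one such lift, and on $\mathcal A_w$ we have $\rho(B)\le L+2\Lambda$. Put $\nu_w=\mu_W(\cdot\,|\,\mathcal A_w)$ and $e_0=\Lambda L^a$. Call $W$ \emph{good} if $\mu_W(\mathcal A_w)\ge\ee^{-e_0}$ for both values of $w$. In that case $\Ent(\nu_w)\le e_0$.

\begin{lemma}\label{phases}
One can choose $\epsilon\to0$ so that $W$ is good with probability tending to one.
\end{lemma}

\begin{proof}
By a diagonal argument, it suffices to treat a fixed $w$ and a fixed $\epsilon=2/n$. Fix also an integer $n'$. Take $n^{n'}$ translates $B_i$ of $B$ by consecutive multiples of $3L$, and index them by $i\in\{0,\dots,n-1\}^{n'}$. Let $\mathcal A_w(B_i)$ be the translated events.

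For each $j\le n'$ choose a diffeomorphism $\Phi_j$, varying on the scale $L$, which is the translation by $i_j/n$ within distance $L/2$ of $B_i$. Let $X_j$ be the image under $\Phi_j$ of a sample from $\mu_{\Phi_j^{-1}W}$. By (\ref{KL}), the mean relative entropy of its law with respect to $\mu_W$ is $O(L^a)=o(e_0)$. By (\ref{entineq}), the probability that $X_j\in\mathcal A_w(B_i)$ while $\mu_W(\mathcal A_w(B_i))<\ee^{-e_0}$ tends to zero.

Consider two averages of $h$ at distance $O(L)$ from each other, each taken over an interval of length $\ell$ or against $\kappa_\ell$. Their difference has variance
\[
O\Big(\int\min\big(q^2L^2,\,1,\,(q\ell)^{-2}\big)\,d\Sigma\Big),
\]
which tends to zero by (\ref{shell}) and (\ref{flat}). Together with (\ref{sup}) and the decay of $\kappa$, this shows the following, with probability tending to one. For each $j$ there is a number $c_j$ such that, for a lift of $X_j$, both $P_\ell\hh$ and $\kappa_\ell*\hh$ equal $c_j-i_j/n+o(1)$ in mean on every $B_i$.

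Hence $X_j$ has a lift in $\mathcal A_w(B_i)$ whenever $c_j-i_j/n-w$ is within $1/n$ of an integer. Whatever the numbers $c_j$ are, the fraction of indices $i$ for which this fails for all $j$ is at most $(1-1/n)^{n'}$. By stationarity, the probability that $\mu_W(\mathcal A_w)<\ee^{-e_0}$ is at most $(1-1/n)^{n'}+o(1)$. Now let $n'\to\infty$.
\end{proof}

\subsection{Perturbing the disorder on all scales}

Put
\[
R=\Lambda^{p_0},\qquad\tau=\Lambda^{-p_1}\ell^{a-1/2},\qquad B^*=[-L,2L].
\]
Let $W^{(0)}$ and $W^{(r)}$, for $r=R,2R,\dots,\ell/2$, be further independent white noises. We deform $W$ in successive \emph{stages}, each lasting a unit time.
\begin{itemize}
\item In the first stage, the noise on $B^*$ at time $t$ is $W\cos(\tau t)+W^{(0)}\sin(\tau t)$.
\item Then, for $r=R,2R,\dots,\ell/2$ in this order, we apply the flow of the vector field $\xi_r=\tau\,\psi_r*(1_BW^{(r)})$.
\end{itemize}
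There are $o(\Lambda)$ stages. Let $W_t$ be the current noise, $W^*$ the final noise, and $\Phi^*$ the composition of the flows. At every time, $W_t$ is a white noise independent of all the fields $\xi_r$.

By Gaussian tail bounds, outside an event of probability $O(1/N)$ we have
\begin{equation}\label{reg}
r^j\sup|\xi_r^{(j)}|\le\Lambda^{1-p_1}(r/\ell)^{1/2-a}\quad(j\le4),\qquad\sup_{t,x}[W_t]_x\le C\Lambda .
\end{equation}
Indeed, the last bound follows from the first together with the bounds $[W]_x,[W^{(0)}]_x\le\Lambda$, which we include in (\ref{reg}). We shall also use an elementary fact. If $|\hh|\le2\Lambda$, a displacement of size at most $s\le1$ changes $\sup|\hh|$ by at most $s$. It changes $\hh$ by at most $C\Lambda s$ in mean on any block of length at least one.

For dyadic $b\in[R,\ell]$, a \emph{$b$-profile} is a function $Q$ on $B$ that is constant on blocks of length $b$, with values in $\Lambda^{-2}\Z\cap[-\Lambda,\Lambda]$. There are at most $\ee^{\Lambda L/b}$ of them. For $1\le\theta\le2$ put
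\[
\mathcal C(Q,\theta)=\big\{\sup|\hh|\le\theta\Lambda,\ \sup_B|P_b\hh-Q|\le\theta\Lambda^{-2}\big\},
\]
and write $G(W;\mathcal C)=G(W)+\ln\mu_W(\mathcal C)$.

\begin{lemma}\label{persist}
With probability $1-O(1/N)$ we have $|G(W^*)-G(W)|\le\tau\Lambda^4\sqrt L$ and, for all $b$ and all $b$-profiles $Q$,
\[
G(W^*;\mathcal C(Q,2))\ge G(W;\mathcal C(Q,1))-\tau\Lambda^4L/\sqrt b .
\]
\end{lemma}

\begin{proof}
Fix $Q$ such that $\mathcal C(Q,1)$ has positive measure. Let $\theta_t$ increase from $1$ to $2$ at constant speed over all the stages. This speed is at least $1/\Lambda$. By (\ref{reg}), the flow from time $t$ to time $t'>t$ maps $\mathcal C(Q,\theta_t)$ into $\mathcal C(Q,\theta_{t'})$. Let $\nu_t=\mu_{W_t}(\cdot\,|\,\mathcal C(Q,\theta_t))$. This law depends on $W_t$ only.

Let $K(\psi)$ be the derivative of $S_{\mathrm{id}+s\psi}$ at $s=0$, computed with the noise $W_t$. It is linear in $\psi$. By (\ref{change}) and Jensen's inequality, during a step $\Delta t$ of stage $r$ the quantity $G(W_t;\mathcal C(Q,\theta_t))$ increases by at least $Z_t\Delta t-O(\Delta t^2)$, where
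\[
Z_t=\nu_t[K(\xi_r)]=\tau\int_B\nu_t\big[K(\psi_r(\cdot-y))\big]\,W^{(r)}(dy).
\]
For fixed $N$, the error term is uniform on the event (\ref{reg}). Replace $Z_t$ by zero if $\sup_x[W_t]_x>C\Lambda$. Otherwise Lemma~\ref{tilt} gives $|K(\psi_r(\cdot-y))|\le C\Lambda^2$. So, given $W_t$, the variable $Z_t$ is a centred Gaussian with variance at most $C\tau^2\Lambda^4L$.

In the first stage the derivative is $Z_t=-\beta\dot W_t(v*\nu_t[\rho])$. It has the same property, because $\dot W_t/\tau$ is a white noise on $B^*$ independent of $W_t$.

The total time is at most $\Lambda$. By convexity of the exponential, every Riemann sum $\sum Z_t\Delta t$ is therefore sub-Gaussian with variance parameter $C\tau^2\Lambda^6L$. Letting the mesh tend to zero, we see that the asserted inequality fails, on the event (\ref{reg}), with probability at most $\ee^{-c\Lambda^2L/b}$. This beats the number of profiles.

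For the first assertion, drop the constraint on $P_b\hh$ and run the argument both forwards and backwards in time. By (\ref{sup}), with probability $1-O(1/N)$ the sets $\{\sup|\hh|\le\theta\Lambda\}$ have mass between $1/2$ and $5\Lambda$ under both $\mu_W$ and $\mu_{W^*}$. The resulting error $O(\ln\Lambda)$ is negligible.
\end{proof}

Let $\nu_w^*=\mu_{W^*}(\cdot\,|\,\mathcal A_w)$. The next lemma says that the flat states do not feel the perturbation.

\begin{lemma}\label{stable}
For $w\in\{0,\frac12\}$, we have $\|\nu_w^*[\hh]-\nu_w[\hh]\|\to0$ in probability.
\end{lemma}

\begin{proof}
We may assume that $W$ and $W^*$ are good, and that (\ref{reg}) and the conclusions of Lemma~\ref{persist} hold. Round $P_b\hh$ to a $b$-profile $Q_b$. Call a sample of $\nu_w$ or $\nu_w^*$ \emph{typical} if each of its profiles $Q_b$ has probability at least $\ee^{-2\Lambda L/b}$ under the law from which it was drawn. Atypical samples have probability at most $\Lambda\ee^{-\Lambda}$.

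For a typical sample of either law, Lemma~\ref{persist} gives
\[
-\ln\mu_{W^*}(\mathcal C(Q_b,2))\le e_b:=e_0+2\Lambda L/b+2\tau\Lambda^4L/\sqrt b .
\]
Let $m$ be the difference of the heights of any two typical samples. Apply Lemma~\ref{order} to $\mu_{W^*}$ conditioned on their two sets $\mathcal C(Q_b,2)$. We obtain the deterministic inequality
\[
\|P_bm\|\le\|P_{2b}m\|+C\Lambda^{-2}+C\sqrt{\Lambda(b/L)^{1-a}+\Lambda b^{-a}+\Lambda^{4-p_1}(b/\ell)^{1/2-a}} .
\]
Summing over $R\le b<\ell$ gives
\begin{equation}\label{coarse}
\|P_Rm\|\le2\epsilon+o(1).
\end{equation}

Below the scale $R$ a cruder estimate suffices. On $\mathcal A_w$, the first stage changes the energy by at most $C\tau\Lambda^2L$. By Lemma~\ref{tilt}, the terms $S_\Phi$ of the other stages add up to at most $C\Lambda^{3-p_1}L$ in absolute value. So the image $\Phi^*\nu_w$ has entropy at most $\Lambda^{5-p_1}L$ relative to $\mu_{W^*}$. Couple it to $\nu_w^*$ by Lemma~\ref{order}, with blocks of length $R$. The error term is $C(R^{1-a}\Lambda^{5-p_1})^{1/2}=o(1)$. Since $\Phi^*$ changes $\hh$ by $o(1)$ in the norm $\|\cdot\|$, the lemma follows from (\ref{coarse}).
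\end{proof}

\subsection{The two states have the same mean shape}

Put $f=\nu_{1/2}[\hh]-\nu_0[\hh]-\frac12$. This is a function of $W$ alone. Define $f^*$ in the same way from $W^*$.

\begin{lemma}\label{same}
For every fixed $\zeta\in C_c^\infty(\R)$, we have $\|v*\zeta*f\|\to0$ in probability.
\end{lemma}

\begin{proof}
Restrict the sign of $v*\zeta*f$ to $B$ with a bounded margin removed at each end, and convolve it with $\zeta(-\cdot)$. Call the result $\sigma_0$, and put $\sigma=v*\sigma_0$. Both functions are bounded, are supported in $B$, and depend on $W$ only. By Lemma~\ref{stable},
\[
L\,\|v*\zeta*f\|=(f,\sigma)+O(\Lambda)=(f^*,\sigma)+o(L)
\]
in probability. Decompose
\begin{equation}\label{decomp}
\sigma=\kappa_\ell*\sigma+\sum_{R\le r<\ell}\LL(\psi_r*\sigma)+(v*\varphi)' .
\end{equation}
Here $\varphi$ is the convolution of $\sigma_0$ with the decaying primitive of $\delta-\kappa_R$. It satisfies $|\varphi|\le CR$, $|\varphi'|\le C$ and $\int_{\T\setminus B^*}|\varphi|\le CR^2$.

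By the definition of $\mathcal A_w$, the first term of (\ref{decomp}) contributes at most $C\epsilon L$ to $(f^*,\sigma)$. There remains one term for each stage, and each has zero integral. Fix one of them and call it $\phi$.

Let $\mathcal M$ be the set of laws $\nu$ on configurations with $\sup|h|\le2\Lambda$ and $\Ent(\nu\,|\,\mu_{W^*})\le e_0$. By (\ref{sup}), it is non-empty with probability $1-O(1/N)$. It contains $\nu_0^*$ and $\nu_{1/2}^*$ when $W^*$ is good. Let $\Omega$ be the oscillation of $\nu[(h,\phi)]$ over $\mathcal M$, taken to be zero if $\mathcal M$ is empty. Then $0\le\Omega\le C\Lambda L$. As there are fewer than $\Lambda$ stages, it suffices to prove
\begin{equation}\label{wegner}
\E\,\Omega\le CL\Lambda^{-2}.
\end{equation}

Put $\eta=\Lambda^{-6}R^{-2}$ and $u=\eta\tau/\sqrt L$. The Imry--Ma condition $a<1/2$ enters through
\[
e_0/(uL)=\Lambda^{7+2p_0+p_1}(\ell/L)^{1/2-a}\le\Lambda^{-2}.
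\]
We now shift the auxiliary noise of the chosen stage in two opposite directions. Let $W^\pm$ be the resulting final noises. We claim that, on the event (\ref{reg}), every $\nu\in\mathcal M$ satisfies
\begin{equation}\label{sub}
G(W^\pm)-G(W^*)\ge\pm\beta u\,\nu[(h,\phi)]-CuL\Lambda^{-2}.
\end{equation}

\emph{The term $\phi=\LL(\psi_r*\sigma)$.} Shift $W^{(r)}$ by $\pm u\sigma/\tau$. This adds $\pm\vartheta$ to $\xi_r$, where $\vartheta=u\,\psi_r*\sigma$ and $|\vartheta|_r\le Cur^{1-a}$. Then $W^\pm=\Psi_\pm W^*$, with
\[
\Psi_\pm=\Phi_>\circ\exp(\xi_r\pm\vartheta)\circ\exp(-\xi_r)\circ\Phi_>^{-1}.
\]
Here $\exp$ denotes the time-one flow, and $\Phi_>$ is the composition of the later stages. Those stages have scales larger than $r$. So, in units of $r$, both $\xi_r$ and $\Phi_>-\mathrm{id}$ have $C^4$ norm $O(\Lambda^{1-p_1})$, and $\vartheta$ has $C^4$ norm $O(ur^{-a})$, which is smaller still. Variation of constants and the chain rule give
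\[
|\Psi_\pm-\mathrm{id}\mp\vartheta|_r\le C\Lambda^{1-p_1}ur^{1-a}.
\]
By Lemma~\ref{tilt}, when $|h|\le2\Lambda$,
\[
|S_{\Psi_\pm}\mp\beta u(h,\phi)|\le CuL\big(\Lambda^{2-p_1}+ur^{1-a}+\Lambda^2r^{-a}\big)\le CuL\Lambda^{-2}.
\]
By (\ref{change}) and the Gibbs variational principle, $G(W^\pm)-G(W^*)\ge\nu[S_{\Psi_\pm}]-e_0$. This proves (\ref{sub}).

\emph{The term $\phi=(v*\varphi)'$.} Shift $W^{(0)}$ by $\pm u\varphi1_{B^*}/\sin\tau$. This adds $\pm u\tilde\varphi$ to $W^*$, where
\[
\tilde\varphi=\big(\varphi1_{B^*}/\sqrt{(\Phi^*)'}\,\big)\circ(\Phi^*)^{-1}.
\]
By (\ref{reg}), $\int|\tilde\varphi-\varphi|\le C(LR\Lambda^{1-p_1}+R^2)\le CL\Lambda^{-3}$. Also $v*\rho\le C\Lambda$, and $\rho(v*\varphi)=-(h,\phi)$ because $\int\varphi=0$. The variational principle again gives (\ref{sub}).

Now use (\ref{sub}) with opposite signs for two laws in $\mathcal M$, and add:
\begin{equation}\label{second}
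\beta u\,\Omega\le G(W^+)+G(W^-)-2G(W^*)+CuL\Lambda^{-2}.
\end{equation}
In both cases the shift depends only on $W$ and has $L^2$ norm at most $C\eta R$. Let $F$ be $G(W^*)-G(W)$ truncated at $\pm\tau\Lambda^4\sqrt L$, and define $F^\pm$ likewise from $W^\pm$. The two Cameron--Martin densities are bounded in $L^2$. So, by Lemma~\ref{persist}, none of the three truncations acts, outside an event of probability $O(N^{-1/2})$. The sum of the two densities differs from $2$ by $O(\eta^2R^2)$ in $L^1$. Hence
\[
|\E(F^++F^--2F)|\le C\eta^2R^2\,\tau\Lambda^4\sqrt L=CuL\Lambda^{-2}.
\]
The exceptional events contribute negligibly, since $N^{-1/2}$ is smaller than any power of $1/\Lambda$. Taking expectations in (\ref{second}) proves (\ref{wegner}).
\end{proof}

\subsection{End of the proof of the Proposition}

Let $y$ be uniform in $B$ and independent of $W$, and write $\phi_y=\phi(\cdot-y)$. For an observable $O$, write $O\sim0$ if $\nu_{1/2}[O]-\nu_0[O]\to0$ in probability over $(W,y)$. Since $|\hh|\le\Lambda$, every fixed, compactly supported $\phi\in L^1$ satisfies
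\begin{equation}\label{L1}
\E\,\nu_w\big[\rho(|\phi_y|)\big]\le2\int|\phi|\qquad\text{for large }N .
\end{equation}

\emph{Local statistics agree.} Let $\phi=v*\zeta$ with $0\le\zeta\in C_c^\infty$, so that $\phi\ge0$. Lemma~\ref{same} and an integration by parts give $\rho(\phi_y)\sim0$.

For $0\le t\le1$, the law of $(W+t\zeta_y,y)$ has a density with respect to that of $(W,y)$ which is bounded in $L^2$. So the same conclusion holds after tilting both $\nu_w$ by $\ee^{-\beta t\rho(\phi_y)}$. The tilted means lie between zero and the untilted ones, which are tight by (\ref{L1}). Integrating over $t$, we find that the difference of the two numbers $\ln\nu_w[\ee^{-\beta\rho(\phi_y)}]$ tends to zero in probability. Thus $\ee^{-\beta\rho(\phi_y)}\sim0$.

Every $\zeta\in C_c^\infty$ is a difference $\zeta_1-\zeta_2$ of non-negative test functions. What we have just shown applies to all monomials in the two variables $\ee^{-\beta\rho((v*\zeta_j)_y)}$. By the Weierstrass theorem and tightness,
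\begin{equation}\label{char}
\ee^{2\pi i\rho(\phi_y)}\sim0
\end{equation}
for every $\phi=v*\zeta$. Since $\hat v$ has no zero, these functions are dense in $L^1(\R)$, by Wiener's theorem. By (\ref{L1}), the relation (\ref{char}) holds for every compactly supported $\phi\in L^1$.

\emph{Local statistics determine the height modulo one.} Let $\chi=v*\zeta\ge0$ with $\int\chi=1$, and put $Y=(\hh,\chi_y)$. Let $\phi(t)=\int_t^\infty\chi-1_{t\le0}$, which has compact support. Then
\[
Y=\max\{i:x_i\le y\}-y-\int t\chi(t)\,dt+\rho(\phi_y).
\]
The first term is an integer, so (\ref{char}) gives $\ee^{2\pi iY}\sim0$. On the other hand, Lemma~\ref{same} gives $\nu_{1/2}[Y]-\nu_0[Y]\to\frac12$ in probability.

These two facts are incompatible if $Y$ is concentrated. For good $W$, Lemma~\ref{thermal} applies to $\nu_w$, with $\omega_\ell\le2\epsilon$ and $\ell^{1-a}e_0/L\to0$. For a fixed dyadic $r$, split $\chi_y$ into $P_r\chi_y$ and $\chi_y-P_r\chi_y$. This gives
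\[
\frac1L\int_B\nu_w\big[\,|Y-\nu_w[Y]|\,\big]\,dy\le Cr^{-a/3}+Cr\int|\chi'|+o(1).
\]
Choose $r$ large, and then $\chi$ slowly varying, so that the right side is below $1/100$. Then $\nu_w[\ee^{2\pi iY}]$ is within $2\pi/100$ of $\ee^{2\pi i\nu_w[Y]}$, on average over $y$. The distance between the two numbers $\ee^{2\pi i\nu_w[Y]}$ tends to $2$ in probability. This contradicts $\ee^{2\pi iY}\sim0$. Hence (\ref{flat}) is impossible, and the Proposition is proved. \qed

\subsection{From the spectrum to the index}\label{toindex}

It remains to rule out that $h$ fluctuates in the same way at the two ends of the half ring. Let $\ell_1$ and $b$ be powers of two, within a factor two of $N^{1/8}$ and of $\ell_1^{1-a/4}$ respectively. Applying the Proposition to disjoint bands gives
\begin{equation}\label{band}
\Sigma[1/\ell_1,1/b]\ge c\ln N/\ln\ln N .
\end{equation}

Fix $s\in\{b,2b,\dots,\ell_1\}$. Now let $B$ denote an arc starting at $0$, made of blocks of length $b$, with total length between $N/10$ and $N/8$. Choose $\Phi$, varying on the scale $N$, which is the translation by $s$ within distance $N/16$ of $B$, and the identity within distance $N/16$ of $B+N/2$. Given $W$, draw $X$ from $\mu_W$ and $\tilde X$ from $\mu_{\Phi W}$, independently.

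We first compare $\Phi X$ with $\tilde X$ on either of the two arcs. By (\ref{sup}), with high probability both have lifts with $|\hh|\le\Lambda$ on that arc. By (\ref{KL}), the law of $\Phi X$ has mean entropy $O(\ell_1^2N^a)$ relative to $\mu_{\Phi W}$. The $b$-profiles of mass less than $\ee^{-2\Lambda N/b}$ have total mass at most $\ee^{-\Lambda N/b}$. So, by (\ref{entineq}), outside an event of probability $O(N^{-1/8})$ the $b$-profiles of both lifts have $\mu_{\Phi W}$-mass at least $\ee^{-2\Lambda N/b}$.

Let $m_I$ be the average over a block $I$ of the difference of the two heights. If $|m_{I+s}-m_I|\ge4$, then an integer $j=O(\Lambda)$ lies between these two numbers, at distance at least $3/2$ from each. Condition $\mu_{\Phi W}$ on each of the two profiles, and relabel one of the conditional laws by $j$. The pair $I,I+s$ then contributes at least $cb^2\ell_1^{a-2}$ to the double integral in (\ref{cross}). By Lemma~\ref{order}, summed over $j$, the fraction of blocks $I$ with $|m_{I+s}-m_I|\ge4$ is
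\[
O(\Lambda^2\ell_1^{2-a}/b^2)=O(\Lambda^2\ell_1^{-a/2}).
\]
On the exceptional events we use (\ref{sup}) and $|h|\le N$. We conclude that $\E(m_{I+s}-m_I)^2\le C$, on average over the blocks of each arc.

Put $T(x)=b^{-1}\int_x^{x+b}(h(t+s)-h(t))\,dt$ for the configuration $X$, and define $\tilde T$ likewise for $\tilde X$. We have shown that
\[
\tilde T(x)-T(x-s)\qquad\text{and}\qquad\tilde T(x+N/2)-T(x+N/2)
\]
have bounded mean square, on average over the left endpoints $x$ of the blocks of $B$. By stationarity, $T(x+N/2)-T(x)$ has mean square at most $4D(N/2)$, and so does the same expression for $\tilde T$. The triangle inequality gives
\[
16\int\sin^4\frac{qs}2\,\Big(\frac{\sin(qb/2)}{qb/2}\Big)^2d\Sigma=\E\big(T(x)-T(x-s)\big)^2\le C\big(1+D(N/2)\big).
\]
After averaging over $s$, the integrand is bounded below by a positive constant for $1/\ell_1\le|q|\le1/b$. With (\ref{band}), this gives the lower bound in (\ref{main}). The upper bound is part a). \qed

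\section{Conclusions}

We have shown that a short-range Gaussian potential divides the Riesz gases between the jellium and the log-gas into two classes, at every positive temperature. For $-1<k<-1/2$ the index has bounded variance, as in the jellium. For $-1/2<k<0$, under the non-degeneracy assumption of part d), its variance is $(\ln N)^{1+o(1)}$. This is the order found in the log-gas, but its origin is different, since the thermal fluctuations in a given sample are typically of order one.

Several questions remain open. We expect the factor $\ln\ln N$ in (\ref{main}) to be removable; it comes from the powers of $\Lambda$ that we allowed ourselves to lose. At $k=-1/2$ we have only parts a) and b). We have not addressed the algebraic Bragg peaks predicted in \cite{GLD}, or the limiting law of the index. Finally, it would be interesting to carry the analysis over to the harmonic trap of \cite{DKMSS}, and to find how disorder affects the rightmost particle.

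\end{document}
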